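\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,a4wide}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{obs}{Observation}
\newcommand{\CVaR}{\mathbf{CVaR}}
\newcommand{\Fq}{\mathbb{F}}

\begin{document}

\title{Two-stage Directed Shortest Path and Assignment with Arbitrarily Many Scenarios: a Nearly Linear Approximation Threshold under ETH}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the two-stage directed shortest path and assignment problems in graphs with $n$ nodes. Elements are bought now at known costs, or later at costs given by one of $K$ explicitly listed scenarios. The number $K$ is unrestricted, and elements bought in the first stage may remain unused. The criterion is the expectation, the maximum, or the Conditional Value at Risk at any level. Both problems are shown to be approximable within $O(n)$, deterministically for shortest path and by a randomized algorithm for assignment. For assignment, the ratio $O(n\log n)$ is achieved deterministically. The main result is that these ratios are essentially optimal: under the Exponential Time Hypothesis (ETH), neither problem is approximable within $n^{1-\epsilon}$ for any $\epsilon>0$. The hard instances have almost exponentially many scenarios. For stochastic assignment this closes, up to a factor $n^{o(1)}$, the gap between the known logarithmic lower bound and the known ratio $O(n^2)$.
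\end{abstract}

\textbf{Keywords:} two-stage problems; conditional value at risk; shortest path; assignment; hardness of approximation

\section{Introduction}

In a two-stage problem, a decision maker buys some resources at today's prices and buys the missing ones once tomorrow's prices are known. The future prices are described by a list of $K$ scenarios. The stochastic approach evaluates a first-stage decision by its expected total cost, and the robust approach by its largest total cost. The Conditional Value at Risk (CVaR)~\cite{RU00} interpolates between the two. Goerigk, Kasperski and Zieli\'nski~\cite{GKZ18} examined the basic combinatorial problems under all three criteria.

For selection and spanning tree, ratios of order $\log n+\log K$ are known~\cite{DRS05,GKZ18}. Paths and assignments are understood much less well. If every first-stage element must belong to the final solution, then neither problem is approximable at all unless P$=$NP~\cite{GKZ18}. The question of approximability therefore concerns the model in which such elements may remain unused. In this model Katriel, Kenyon-Mathieu and Upfal~\cite{KMU08} gave an $O(n^2)$-approximation algorithm and an $\Omega(\log n)$ lower bound for stochastic assignment with $n$ nodes. For shortest path, an $\Omega(\log K)$ lower bound was proved in~\cite{GKZ18}, where finding positive results was listed as an open problem. Stronger lower bounds, still subpolynomial in $n$, are known for the related stochastic Steiner tree~\cite{GHK07} and temporal Steiner network~\cite{KWWY16} problems. The latter is also hard to approximate within $k-\epsilon$ for a fixed number $k$ of demands.

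In this paper we determine the best ratio for directed shortest path and for assignment as a function of $n$, up to a factor $n^{o(1)}$. This is done for unrestricted $K$, in the model with unused elements, assuming the Exponential Time Hypothesis (ETH). We show that, for some constant $c$, no algorithm running in time polynomial in the input size achieves the ratio
\[
\theta_c(n)=n\big/2^{c\sqrt{\log n\,\log\log n}}=n^{1-o(1)}.
\]
For shortest path this holds even in acyclic networks in which each $s$--$t$ path has three arcs. We complement it with a randomized $8n$-approximation algorithm for both problems, and with deterministic ratios $O(n)$ for shortest path and $O(n\log n)$ for assignment. All the bounds hold for the expectation, the maximum and CVaR at every level. The lower bound uses almost exponentially many scenarios, so it does not settle the case $K=\mathrm{poly}(n)$.

Such a lower bound cannot come from a reduction of \textsc{Min-Set Cover} which spends one node on each set, as the one in~\cite{GKZ18} does. Indeed, \textsc{Min-Set Cover} with $m$ sets is approximable within $O(\sqrt m)$~\cite{BLP18}. We need almost $n^2$ edges to represent separate decisions, although a scenario can control access to them only through their end nodes. To this end we encode a truth assignment so that any cheap fake encoding is exposed by inspecting the edges at $n^{o(1)}$ nodes.

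Several ingredients come from earlier work. Nelson~\cite{N07} and Bonnet, Lampis and Paschos~\cite{BLP18} used very large numbers of covering constraints to prove hardness in terms of the number of variables. Encoding a witness by its neighbors in a disperser is an idea of Umans~\cite{U99}. Decoding a tensor code from its values on a small grid is due to Gopalan, Guruswami and Raghavendra~\cite{GGR11}, and it was made local by Hemenway, Ron-Zewi and Wootters~\cite{HRW17}.

Section~\ref{secform} defines the problems. Section~\ref{secrect} contains the main construction, which is carried out for an auxiliary covering problem. Section~\ref{secnet} transfers the lower bound to paths and assignments, and Section~\ref{secalg} presents the algorithms. Section~\ref{secconc} collects the results in a table and lists open questions.

\section{Problem formulation}\label{secform}

Let $G=(V,E)$ be a graph with $n=|V|\ge2$ nodes, and let $\mathcal X\subseteq 2^E$ be a nonempty family of feasible solutions. In \textsc{Shortest Path}, $G$ is directed and $\mathcal X$ consists of the simple $s$--$t$ paths. In \textsc{Assignment}, $G$ is bipartite with sides $V_1,V_2$ of equal size, and $\mathcal X$ consists of the perfect matchings. We write $[K]=\{1,\dots,K\}$ and $x(B)=\sum_{e\in B}x_e$, and $\log$ denotes the binary logarithm.

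The input contains nonnegative first-stage costs $C_e$, and nonnegative second-stage cost vectors $c_j=(c_{ej})_{e\in E}$ with probabilities $p_j>0$, $j\in[K]$. If $F\subseteq E$ is bought in the first stage, then the cheapest recourse action under scenario $j$ costs
\[
Y_j(F)=\min_{X\in\mathcal X}c_j(X\setminus F).
\]
For a vector $Y=(Y_1,\dots,Y_K)$ and $\alpha\in[0,1)$, let
\[
\CVaR_\alpha[Y]=\min_{\gamma\in\mathbb R}\Big\{\gamma+\frac1{1-\alpha}\sum_{j\in[K]}p_j\max\{Y_j-\gamma,0\}\Big\},
\]
and let $\CVaR_1[Y]=\max_jY_j$. We study the problem
\[
\textsc{TSt-CVaR}_\alpha\ \mathcal P:\qquad\min_{F\subseteq E}\ C(F)+\CVaR_\alpha[Y(F)].
\]
This is the variant with set $\overline{\mathcal X}$ in~\cite{GKZ18}. It is the stochastic problem for $\alpha=0$ and the robust problem for $\alpha=1$. For every $\alpha\in[0,1]$, the measure $\CVaR_\alpha$ is monotone, positively homogeneous, and at least as large as the expectation.

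An approximation algorithm must run in time polynomial in the input size, which includes all $K$ cost vectors. By the sparsification lemma~\cite{IPZ01}, ETH implies that satisfiability of 3-CNF formulas with $N$ clauses cannot be decided in time $2^{o(N)}$. Our reductions are deterministic, so the lower bounds extend to randomized algorithms if ETH is assumed for randomized algorithms.

\section{Complexity of the rectangle hitting problem}\label{secrect}

In this section we analyze the following problem, which we call \textsc{Rectangle Hitting}. We are given a bipartite graph with sides $U,W$, edge set $E\subseteq U\times W$ and $n=|U|+|W|$ nodes. We are also given $K$ combinatorial \emph{rectangles} $U_j\times W_j$, where $U_j\subseteq U$ and $W_j\subseteq W$ are arbitrary subsets. We seek a smallest \emph{hitting set}, i.e.\ a set $F\subseteq E$ which intersects every rectangle.

\begin{thm}\label{thmrect}
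Assume ETH. There is a constant $c$ such that \textsc{Rectangle Hitting} is not approximable within $\theta_c(n)$.
\end{thm}

The proof starts from the PCP theorem of almost linear size~\cite{BS08,D07}, combined with the standard reduction to bounded occurrences~\cite{PY91}.

\begin{thm}[\cite{D07,PY91}]\label{thmpcp}
There are constants $\eta>0$ and $\Delta$, and a polynomial time algorithm, with the following properties. The algorithm turns a 3-CNF formula $\varphi$ with $N$ clauses into a 3-CNF formula $\psi$ with $M\le N(\log N)^{O(1)}$ clauses, in which each variable occurs in at most $\Delta$ clauses. If $\varphi$ is satisfiable, then so is $\psi$. Otherwise, every truth assignment violates at least $\eta M$ clauses of $\psi$.
\end{thm}

By taking disjoint copies of $\psi$ we can assume that $M\ge N$. We also assume that $N$ is sufficiently large.

\subsection{The encoding}

Let $\sigma=\sqrt{\log M\,\log\log M}$, and call a quantity \emph{small} if it is at most $2^{O(\sigma)}$. Put
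\[
r=\Big\lceil\sqrt{\log M/\log\log M}\,\Big\rceil,\qquad b=\big\lceil(3M)^{1/r}\big\rceil.
\]
Let $\Fq$ be the field of residues modulo a prime $q$ with $2b\le q\le4b$. Let $\mathcal G$ be the set of univariate polynomials over $\Fq$ of degree less than $b$. Two distinct members of $\mathcal G$ agree at fewer than $q/2$ points.

A \emph{line in direction} $i\in[r]$ is a subset of $\Fq^r$ obtained by fixing all coordinates except the $i$th. We parametrize it by the $i$th coordinate. There are $\lambda=rq^{r-1}$ lines. The remaining parameters are
\begin{align*}
D&=\lceil b\log q\rceil, & h&=\lceil\log(4\lambda(M+1)^2)\rceil, & R&=\lceil(2/\eta)h^r\ln q\rceil+1,\\
T&=3Rh^r, & H&=\frac{\eta M}{4\Delta qh^r}, & Q&=\Big\lfloor\frac{M}{2^\sigma T}\Big\rfloor.
\end{align*}
Since $(\log M)/r\le\sigma$, the numbers $b,q,D$ are small. We have $q^r\le8^r\cdot3M$, so $h=O(\log M)$ and $h^r=2^{O(r\log\log M)}$ is small. Hence $R$ and $T$ are small too, and
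\begin{equation}\label{eqpar}
\lambda\le M\,2^{O(\sigma)},\qquad H\ge M\,2^{-O(\sigma)},\qquad M\,2^{-O(\sigma)}\le Q\le M.
\end{equation}

The formula $\psi$ has at most $3M\le b^r$ variables. We identify them with distinct points of $\{0,\dots,b-1\}^r\subseteq\Fq^r$. When such a point receives a value in $\Fq$, the variable is regarded as true if this value is $1$, and as false otherwise.

A \emph{labeling} of a set $\mathcal S$ of lines assigns a polynomial $g_\ell\in\mathcal G$ to each $\ell\in\mathcal S$. It is \emph{coherent} if any two lines of $\mathcal S$ through a common point give this point the same value. It is \emph{valid} if it is coherent and satisfies every clause all of whose variables lie on lines of $\mathcal S$.

A satisfying assignment of $\psi$ extends, by interpolation, to a polynomial $f:\Fq^r\to\Fq$ of degree less than $b$ in each variable. The restrictions $f|_\ell$ then form a valid labeling of every set of lines.

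Each label will be represented by a few symbols from $[Q]$. The next lemma is the usual construction of a disperser by conditional expectations.

\begin{lem}\label{lemdisp}
In time $2^{O(Q+D\log Q)}$ one can construct nonempty sets $\Gamma(g)\subseteq[Q]$, $g\in\mathcal G$, of size at most $D$, such that every $Z\subseteq[Q]$ with $|Z|\le Q/2$ contains $\Gamma(g)$ for at most $Q+1$ polynomials $g$.
\end{lem}
\begin{proof}
We choose the sets one after another. Let $\nu(Z)$ be the number of polynomials $g$ processed so far for which $\Gamma(g)\subseteq Z$, and let $\Phi=\sum_{|Z|\le Q/2}2^{\nu(Z)}$. Initially $\Phi\le2^Q$.

A set formed by $D$ independent uniform symbols lies in a given $Z$ with probability at most $2^{-D}$. So some choice of $D$ symbols multiplies $\Phi$ by at most $1+2^{-D}$, and we find it by trying all $Q^D$ choices. As $|\mathcal G|=q^b\le2^D$, at the end we have $\Phi\le\mathrm e\,2^Q<2^{Q+2}$. Thus $\nu(Z)\le Q+1$ whenever $|Z|\le Q/2$.
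\end{proof}

\subsection{Local refutation}

Suppose that each line is given a list of admissible labels, and that most lists have at most $M+1$ members. We show that unsatisfiability can then be detected on only $T$ lines, although $T$ is far smaller than this bound on the lists.

\begin{lem}\label{lemlocal}
Suppose that $\varphi$ is unsatisfiable. Let a list $\mathcal G_\ell\subseteq\mathcal G$ be given for every line $\ell$, and suppose that $|\mathcal G_\ell|>M+1$ for at most $H$ lines. Then there is a nonempty set $\mathcal S$ of at most $T$ lines which has no valid labeling with $g_\ell\in\mathcal G_\ell$ for all $\ell\in\mathcal S$.
\end{lem}
\begin{proof}
Call a line \emph{heavy} if its list has more than $M+1$ members, and \emph{light} otherwise. Choose $a_{ik}\in\Fq$, for $i\in[r]$ and $k\in[h]$, independently and uniformly. Let $A_i=\{a_{i1},\dots,a_{ih}\}$. For $z\in\Fq^r$ and $0\le i\le r$ define
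\[
P_i(z)=\{z_1\}\times\dots\times\{z_i\}\times A_{i+1}\times\dots\times A_r.
\]
The grid $P_0=A_1\times\dots\times A_r$ does not depend on $z$, and $P_r(z)=\{z\}$. Let $\mathcal S(z)$ consist, for all $i\in[r]$, of the lines in direction $i$ which meet $P_i(z)$. These lines have the form
\begin{equation}\label{eqline}
\{(z_1,\dots,z_{i-1},\xi,a_{i+1,k_{i+1}},\dots,a_{r,k_r}):\xi\in\Fq\},\qquad k_{i+1},\dots,k_r\in[h].
\end{equation}
There are $\sum_{i\in[r]}h^{r-i}\le h^r$ choices of $(i,k_{i+1},\dots,k_r)$. The lines of $\mathcal S(z)$ in direction $i$ cover both $P_{i-1}(z)$ and $P_i(z)$. Call $z$ \emph{good} if all lines of $\mathcal S(z)$ are light, and \emph{bad} otherwise.

\emph{Choice of the grid.} We claim that the following two conditions hold together with positive probability.
\begin{enumerate}
\item[(a)] For every $i\in[r]$ and every light line $\ell$ in direction $i$, distinct members of $\mathcal G_\ell$ have distinct restrictions to $A_i$.
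\item[(b)] At most $\eta M/(2\Delta)$ points are bad.
\end{enumerate}
Two distinct polynomials in $\mathcal G$ agree on $A_i$ with probability at most $2^{-h}$. So (a) fails with probability at most $\lambda(M+1)^22^{-h}\le1/4$.

Now let $z$ be uniform and independent of the $a_{ik}$. For fixed $(i,k_{i+1},\dots,k_r)$, the line~(\ref{eqline}) is uniform among the $q^{r-1}$ lines in direction $i$. The expected number of bad points is therefore at most
\[
q^r\cdot h^r\cdot\frac{H}{q^{r-1}}=\frac{\eta M}{4\Delta}.
\]
By Markov's inequality, (b) fails with probability at most $1/2$. This proves the claim, and we fix a grid satisfying (a) and (b).

\emph{Decoding from the grid.} Fix a function $\tau:P_0\to\Fq$ and a good point $z$. We claim that $\mathcal S(z)$ has at most one coherent labeling from the lists which agrees with $\tau$ on $P_0$.

Consider two such labelings. They agree on $P_0$. Suppose that they agree on $P_{i-1}(z)$, and let $\ell\in\mathcal S(z)$ be a line in direction $i$. The points of $\ell$ with $i$th coordinate in $A_i$ belong to $P_{i-1}(z)$, so the two labels of $\ell$ agree on $A_i$. Since $\ell$ is light, they are equal by~(a). Hence the labelings agree on $P_i(z)$, and the claim follows by induction on $i$.

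Let $w_\tau(z)$ be the value which this unique labeling gives to $z$. Put $w_\tau(z)=0$ if the labeling does not exist or if $z$ is bad. The function $w_\tau$ need not have low degree, but it defines a truth assignment, which violates at least $\eta M$ clauses. By (b), at most $\eta M/2$ clauses contain a bad variable. So at least $\eta M/2$ clauses contain only good variables and are violated by $w_\tau$. We say that these clauses \emph{refute} $\tau$.

\emph{Refuting all functions at once.} Draw $R$ clauses independently and uniformly. None of them refutes a given $\tau$ with probability at most $\mathrm e^{-\eta R/2}<q^{-h^r}$. There are at most $q^{h^r}$ functions $\tau$, so we can fix $R$ clauses such that each $\tau$ is refuted by one of them. Let $\mathcal S$ be the union of the sets $\mathcal S(z)$ over the variables $z$ of these clauses. Then $|\mathcal S|\le3Rh^r=T$.

Suppose that $\mathcal S$ has a valid labeling from the lists. The lines of $\mathcal S$ cover $P_0$, so the labeling defines a function $\tau$ on $P_0$. Take one of the fixed clauses which refutes $\tau$. Each of its variables $z$ is good and has $\mathcal S(z)\subseteq\mathcal S$, so the labeling gives it the value $w_\tau(z)$. The labeling therefore violates this clause, a contradiction.
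\end{proof}

\subsection{The reduction}

We would like to have one edge for each pair consisting of a line and a symbol. There are about $M^2$ such pairs and we can afford only about $M$ nodes, so different lines must share their symbol nodes. By Lemma~\ref{lemlocal}, it suffices to keep $T$ lines apart at a time. We do this by hashing modulo primes, as in~\cite{FKS84}.

\begin{proof}[Proof of Theorem~\ref{thmrect}]
Identify the lines with the integers $1,\dots,\lambda$, and let $\Pi$ be the set of the first $\lceil T^2\log\lambda\rceil$ primes. Both $|\Pi|$ and the largest member of $\Pi$ are small. For a set $\mathcal S$ of at most $T$ lines, the product of the positive pairwise differences is at most $\lambda^{T^2/2}$, so it has fewer than $|\Pi|$ prime divisors. Hence there is a prime $\pi(\mathcal S)\in\Pi$ modulo which the lines of $\mathcal S$ are pairwise distinct.

\emph{The graph.} Let
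\[
U=\{(\pi,\ell):\pi\in\Pi,\ \ell\in[\lambda]\},\qquad
W=\{(\pi,i,a):\pi\in\Pi,\ 0\le i<\pi,\ a\in[Q]\}.
\]
For all $\pi\in\Pi$, $\ell\in[\lambda]$ and $a\in[Q]$, we create an edge $e(\pi,\ell,a)$ between $(\pi,\ell)$ and $(\pi,\ell\bmod\pi,a)$. By~(\ref{eqpar}), the number of nodes satisfies
\begin{equation}\label{eqn}
M\,2^{-O(\sigma)}\le n\le M\,2^{O(\sigma)}.
\end{equation}

\emph{The rectangles.} Let $\mathcal S$ be a nonempty set of at most $T$ lines. A family $(B_\ell)_{\ell\in\mathcal S}$ of subsets of $[Q]$ is \emph{blocking} if every valid labeling of $\mathcal S$ has $\Gamma(g_\ell)\cap B_\ell\ne\emptyset$ for some $\ell\in\mathcal S$. For every such $\mathcal S$ and every blocking family we put $\pi=\pi(\mathcal S)$ and create the rectangle
\[
\{(\pi,\ell):\ell\in\mathcal S\}\times\{(\pi,\ell\bmod\pi,a):\ell\in\mathcal S,\ a\in B_\ell\}.
\]
Since the residues of the lines in $\mathcal S$ are distinct, the edges in this rectangle are exactly
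\begin{equation}\label{eqedges}
e(\pi,\ell,a),\qquad\ell\in\mathcal S,\ a\in B_\ell.
\end{equation}

\emph{Running time.} There are at most $(\lambda+1)^T2^{TQ}$ families to examine. Each is tested by enumerating at most $2^{DT}$ labelings. We have $TQ\le M/2^\sigma$, while $T\log(\lambda+1)$, $DT$ and $D\log Q$ are small. The whole instance, including the sets $\Gamma(g)$, is thus built in time $2^{O(M/2^\sigma)}$. This is $2^{o(N)}$, because $M\le N(\log N)^{O(1)}$ and $2^\sigma$ grows faster than every power of $\log N$.

\emph{Satisfiable formulas.} Let $f$ be the polynomial extension of a satisfying assignment of $\psi$, and let
\[
F=\{e(\pi,\ell,a):\pi\in\Pi,\ \ell\in[\lambda],\ a\in\Gamma(f|_\ell)\}.
\]
The restrictions of $f$ form a valid labeling of every $\mathcal S$. By~(\ref{eqedges}) and the definition of a blocking family, $F$ is a hitting set. It has at most $|\Pi|\lambda D$ edges.

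\emph{Unsatisfiable formulas.} Let $F$ be any set of at most $HQ/2$ edges. For each line $\ell$ define
\[
Z_\ell=\{a\in[Q]:e(\pi,\ell,a)\in F\text{ for some }\pi\in\Pi\},\qquad
\mathcal G_\ell=\{g\in\mathcal G:\Gamma(g)\subseteq Z_\ell\}.
\]
As $\sum_\ell|Z_\ell|\le|F|$, at most $H$ lines have $|Z_\ell|>Q/2$. By Lemma~\ref{lemdisp}, every other line has $|\mathcal G_\ell|\le Q+1\le M+1$.

Let $\mathcal S$ be the set given by Lemma~\ref{lemlocal}. Every valid labeling of $\mathcal S$ has $\Gamma(g_\ell)\not\subseteq Z_\ell$ for some $\ell\in\mathcal S$. This means that the family $B_\ell=[Q]\setminus Z_\ell$, $\ell\in\mathcal S$, is blocking. By~(\ref{eqedges}), $F$ misses the corresponding rectangle. So every hitting set has more than $HQ/2$ edges.

\emph{The gap.} By~(\ref{eqpar}) and~(\ref{eqn}),
\[
\frac{HQ/2}{|\Pi|\lambda D}\ \ge\ M\,2^{-O(\sigma)}\ \ge\ n\,2^{-O(\sigma)}\ \ge\ \theta_c(n)
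\]
for some constant $c$, where the last step uses $\log n=\Theta(\log M)$.

Suppose that a $\theta_c(n)$-approximation algorithm exists. If some rectangle contains no edge, then $\varphi$ is unsatisfiable. Otherwise we run the algorithm, and $\varphi$ is satisfiable if and only if it returns at most $HQ/2$ edges. The instance has size $2^{o(N)}$, so the total time is $2^{o(N)}$. This contradicts ETH.
\end{proof}

The large number of rectangles is unavoidable in Theorem~\ref{thmrect}, since the greedy algorithm approximates \textsc{Rectangle Hitting} within $1+\ln K$~\cite{C79}.

\section{Complexity of two-stage network problems}\label{secnet}

We now represent each rectangle by one scenario. The instances obtained do not depend on $\alpha$.

\subsection{Shortest path problem}

\begin{thm}\label{thmsp}
Assume ETH. There is a constant $c$ such that, for every $\alpha\in[0,1]$, the problem $\textsc{TSt-CVaR}_\alpha$ \textsc{Shortest Path} with unrestricted $K$ is not approximable within $\theta_c(n)$. This holds even if the scenarios are equally likely, the network is acyclic, and every $s$--$t$ path has three arcs.
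\end{thm}
\begin{proof}
Take an instance of \textsc{Rectangle Hitting} in which every rectangle contains an edge, and let $\Omega=K|E|$. Direct the edges of $E$ from $U$ to $W$ and give them first-stage cost $1$. Add nodes $s,t$ and \emph{outer arcs} $(s,u)$, $u\in U$, and $(w,t)$, $w\in W$, each with first-stage cost $\Omega$.

For the rectangle $U_j\times W_j$ we create a scenario of probability $1/K$. In this scenario the arcs $(s,u)$, $u\in U_j$, and $(w,t)$, $w\in W_j$, cost $0$, and all other arcs cost $\Omega$.

If $F\subseteq E$ is a hitting set, then $Y_j(F)=0$ for all $j$, and the objective value of $F$ is $|F|$. Any other first-stage set $F$ either contains an outer arc, so that $C(F)\ge\Omega$, or lies in $E$ and misses some rectangle $j$, so that $Y_j(F)\ge\Omega$. Since $\CVaR_\alpha$ is at least the expectation, the objective value of such a set is at least $\Omega/K=|E|$. We can then replace it with the hitting set $E$ at no loss.

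So the two instances have the same optimal value, and a solution of value $v$ yields a hitting set with at most $v$ edges. Only two nodes were added. The result follows from Theorem~\ref{thmrect} after increasing $c$.
\end{proof}

\subsection{Minimum assignment}

\begin{thm}\label{thmass}
Assume ETH. There is a constant $c$ such that, for every $\alpha\in[0,1]$, the problem $\textsc{TSt-CVaR}_\alpha$ \textsc{Assignment} with unrestricted $K$ is not approximable within $\theta_c(n)$, even if the scenarios are equally likely.
\end{thm}
\begin{proof}
We apply the classical transformation of paths into matchings, also used in~\cite{GKZ18}, to the network from Theorem~\ref{thmsp}. Let $I=U\cup W$, $V_1=\{s\}\cup I$ and $V_2=\{t'\}\cup\{v':v\in I\}$. Each arc $(u,v)$ becomes an edge $\{u,v'\}$ with the same costs. For each $v\in I$ we add an edge $\{v,v'\}$ of cost $0$ in both stages.

Consider the arcs which correspond to the edges of a perfect matching. One of them leaves $s$ and one enters $t$. Every node of $I$ has either no incident arc, or one entering and one leaving arc. As the network is acyclic, these arcs form an $s$--$t$ path. Conversely, each such path extends to a perfect matching by means of the added edges.

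Thus all first-stage and recourse costs are preserved. The number of nodes at most doubles, which is absorbed by increasing $c$.
\end{proof}

\section{Approximation algorithms}\label{secalg}

In this section we treat both problems together, and $\alpha\in[0,1]$ may be a part of the input. We first define \emph{cuts} and their \emph{demands}.
\begin{itemize}
\item In \textsc{Shortest Path}, a cut is the set of arcs leaving a set $S\subseteq V$ with $s\in S$ and $t\notin S$. Its demand is $1$.
\item In \textsc{Assignment}, a cut is the set of edges between $S$ and $V_2\setminus S'$, where $S\subseteq V_1$, $S'\subseteq V_2$ and $|S|>|S'|$. Its demand is $|S|-|S'|$.
\end{itemize}
In both cases there are at most $2^n$ cuts. A subset of $E$ contains a feasible solution if and only if it meets all of them; for \textsc{Assignment} this is Hall's theorem.

Let $\mathcal Z$ be the polyhedron of nonnegative unit $s$--$t$ flows, or of fractional perfect matchings, respectively. Every $z\in\mathcal Z$ satisfies $z(B)\ge d$ for each cut $B$ with demand $d$. Following the approach of~\cite{KMU08}, we round the natural relaxation
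\begin{equation}\label{eqlp}
\begin{array}{lll}
\min&Cx+\CVaR_\alpha[(c_1y_1,\dots,c_Ky_K)]\\
&x+y_j\ge z_j,\quad z_j\in\mathcal Z&j\in[K]\\
&x\ge0,\quad y_j\ge0&j\in[K].
\end{array}
\end{equation}
After the usual linearization of $\CVaR_\alpha$, this is a linear program of polynomial size. Its value is a lower bound on the optimum. Fix an optimal solution and let
\[
E_j=\{e\in E:c_{ej}\le2c_jy_j\},\qquad j\in[K].
\]
We say that $F\subseteq E$ \emph{serves} scenario $j$ if $F\cup E_j$ contains a feasible solution.

\begin{lem}\label{lemlp}
The following statements hold.
\begin{enumerate}
\item[(i)] If a cut $B$ with demand $d$ is disjoint from some $E_j$, then $x(B)\ge d/2$.
\item[(ii)] If $F$ serves all scenarios and $C(F)\le\beta\,Cx$, then $F$ is a $\max\{\beta,2n\}$-approximate solution.
\end{enumerate}
\end{lem}
\begin{proof}
By the definition of $E_j$ we have $y_j(E\setminus E_j)\le1/2$. This includes the case $c_jy_j=0$, in which $y_j$ vanishes outside $E_j$. Hence $x(B)\ge z_j(B)-y_j(B)\ge d-1/2\ge d/2$, which proves~(i).

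A feasible solution has at most $n$ elements. So in (ii) we have $Y_j(F)\le2n\,c_jy_j$ for every $j$, and the claim follows from the monotonicity and homogeneity of $\CVaR_\alpha$.
\end{proof}

\begin{thm}\label{thmrand}
For $\textsc{TSt-CVaR}_\alpha$ \textsc{Shortest Path} and $\textsc{TSt-CVaR}_\alpha$ \textsc{Assignment}, with any $K$ and any $\alpha\in[0,1]$, an $8n$-approximate solution can be found in expected polynomial time.
\end{thm}
\begin{proof}
Put each $e$ into $F$ independently with probability $\min\{1,4nx_e\}$. A cut $B$ with $x(B)\ge1/2$ is missed with probability at most $\mathrm e^{-2n}$. So some such cut is missed with probability at most $2^n\mathrm e^{-2n}<1/4$. If none is missed, then $F$ serves all scenarios by Lemma~\ref{lemlp}(i).

By Markov's inequality, $C(F)\le8n\,Cx$ with probability at least $1/2$. Thus, with probability at least $1/4$, the set $F$ satisfies the assumptions of Lemma~\ref{lemlp}(ii) with $\beta=8n$. These assumptions can be checked in polynomial time, and we repeat the experiment until they hold.
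\end{proof}

This argument refers to exponentially many cuts. To obtain a deterministic algorithm, we keep track of only one cut per scenario.

\begin{thm}\label{thmdet}
For any $K$ and any $\alpha\in[0,1]$, there are deterministic approximation algorithms with ratio $O(n)$ for $\textsc{TSt-CVaR}_\alpha$ \textsc{Shortest Path} and with ratio $O(n\log n)$ for $\textsc{TSt-CVaR}_\alpha$ \textsc{Assignment}. The implied constants are absolute.
\end{thm}
\begin{proof}
If $K>2^n$, then we can list in polynomial time all cuts which are disjoint from some $E_j$. By Lemma~\ref{lemlp}(i), $2x$ is a fractional hitting set for them. The greedy algorithm~\cite{C79} finds a hitting set of cost at most $2(1+n\ln2)Cx$, and Lemma~\ref{lemlp}(ii) applies. From now on, let $K\le2^n$.

We build $F$ one element at a time, starting from the empty set. Each scenario $j$ which is not yet served has a \emph{leading cut} $B_j$, disjoint from $F\cup E_j$, whose demand we denote by $d_j$.
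\begin{itemize}
\item In \textsc{Shortest Path}, let $S_j$ be the set of nodes reachable from $s$ in $F\cup E_j$. The cut $B_j$ consists of the arcs leaving $S_j$.
\item In \textsc{Assignment}, let $\mathcal N_j(S)$ be the neighborhood of $S\subseteq V_1$ in $F\cup E_j$. The function $|S|-|\mathcal N_j(S)|$ is supermodular, so it has a maximizer $S_j$ which is contained in all other maximizers. This set can be found by a minimum cut computation. The cut $B_j$ consists of the edges between $S_j$ and $V_2\setminus\mathcal N_j(S_j)$.
\end{itemize}

We claim that, for each $j$ and $d$, at most $n$ steps add an element of the current cut $B_j$ while $d_j=d$. For paths, each such step enlarges $S_j$.

For assignments, $d_j$ never increases. If a step leaves $d_j$ unchanged, then every new maximizer was a maximizer before, so the new $S_j$ contains the old one. If, moreover, the added edge lies in $B_j$, then the old $S_j$ gains a neighbor and is no longer a maximizer. In this case $S_j$ grows strictly, and the claim follows.

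The algorithm maintains weights $\omega_j$, initially equal to $1$. Let $J$ be the set of scenarios not yet served, and put
\[
\Psi=\sum_{j\in J}\omega_j,\qquad\mu(e)=\sum_{j\in J:\,e\in B_j}\frac{\omega_j}{d_j}.
\]
As long as $J\ne\emptyset$, we choose an element $e$ with $\mu(e)>0$ which minimizes $C_e/\mu(e)$. We multiply $\omega_j$ by $1-1/(2d_j)$ for each $j\in J$ with $e\in B_j$. We then add $e$ to $F$ and recompute $J$ and the leading cuts.

By Lemma~\ref{lemlp}(i), $\sum_ex_e\mu(e)\ge\Psi/2$. Hence such an element exists, and it satisfies
\begin{equation}\label{eqgreedy}
C_e\le2\,Cx\cdot\mu(e)/\Psi\le2\,Cx.
\end{equation}
Each step adds a new element, so there are at most $|E|$ steps. If $Cx=0$, then $C(F)=0$ by~(\ref{eqgreedy}). Otherwise, a step decreases $\Psi$ by at least $\mu(e)/2$, so by~(\ref{eqgreedy}) it multiplies $\Psi$ by at most $\exp(-C_e/(4Cx))$.

Let $L=1$ for paths and $L=\sum_{d\in[n]}1/d$ for assignments. By the claim and the inequality $1-1/(2d)\ge\mathrm e^{-1/d}$, no weight falls below $\mathrm e^{-nL}$. Thus $\Psi$ starts at no more than $K$ and is at least $\mathrm e^{-nL}$ just before the last step. Using~(\ref{eqgreedy}) for the last step, we obtain
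\[
C(F)\le4(\ln K+nL)\,Cx+2\,Cx=O(nL)\,Cx.
\]
Lemma~\ref{lemlp}(ii) completes the proof.
\end{proof}

Theorems~\ref{thmsp} and~\ref{thmass} leave room for better algorithms when $K$ is polynomial in $n$. A substantial improvement would, however, need a stronger lower bound than~(\ref{eqlp}).

\begin{obs}\label{obsgap}
For \textsc{Shortest Path} and every $\alpha\in[0,1]$, the ratio of the optimum to the value of~(\ref{eqlp}) can be of order at least $n/\log n$, even if $K\le n$.
\end{obs}
\begin{proof}
Let $a\ge2$, $k=\lceil\log a\rceil+1$ and $K=ak+1$. Take $ak$ node-disjoint \emph{main arcs} $(u_i,v_i)$ of first-stage cost $1$. Add nodes $s,t$ and all \emph{connecting arcs} $(s,u_i)$, $(v_i,t)$ and $(v_i,u_{i'})$, $i\ne i'$. Then $n=2ak+2$.

In each of $K$ equally likely scenarios, independently, split the main arcs uniformly at random into $a$ ordered groups of size $k$. The connecting arcs which chain each group into an $s$--$t$ path cost $0$ in this scenario. All costs not yet specified are equal to $Kak$. Sending flow $1/a$ through each group gives a solution to~(\ref{eqlp}) of value $k$.

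A first-stage set of objective value less than $ak$ consists of main arcs and contains a whole group in every scenario. A fixed set of at most $ak/2$ main arcs does so with probability at most $(a2^{-k})^K\le2^{-K}$. There are fewer than $2^K$ such sets, so for some choice of the scenarios the optimum is at least $ak/2$. The ratio is then at least $a/2$, which is of order $n/\log n$.
\end{proof}

\section{Conclusions}\label{secconc}

When the number of scenarios is unrestricted and first-stage elements may remain unused, the two-stage directed shortest path and assignment problems have approximation threshold $n^{1\pm o(1)}$ under ETH. The threshold is the same for the stochastic problem, the robust problem and every level of CVaR between them. Table~\ref{tabres} compares the new bounds with the earlier ones.

\begin{table}[ht]
\centering\small
\caption{Earlier and new bounds for unrestricted $K$. The new bounds hold for all $\alpha\in[0,1]$, and the new lower bounds assume ETH.}\label{tabres}
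\begin{tabular}{ll|ll}
\textsc{TSt} problem&Bound&Earlier&New\\\hline
\textsc{Shortest Path}&lower&$\Omega(\log K)$ \cite{GKZ18}&$n^{1-o(1)}$\\
&upper&asked for in \cite{GKZ18}&$O(n)$ deterministic\\\hline
\textsc{Assignment}&lower&$\Omega(\log n)$ \cite{KMU08}, $\Omega(\log K)$ \cite{GKZ18}&$n^{1-o(1)}$\\
&upper&$O(n^2)$ for $\alpha=0$ \cite{KMU08}&$O(n)$ randomized\\
&&&$O(n\log n)$ deterministic
\end{tabular}
\end{table}

Several questions are not answered here. The most interesting one is whether the ratio $n^{1-\epsilon}$ is attainable for some $\epsilon>0$ when $K=\mathrm{poly}(n)$. By Observation~\ref{obsgap}, this cannot be done relative to the natural relaxation. Our hard networks are directed and dense, so the exact exponents for undirected paths and for sparse graphs are not determined either. Finally, it may be possible to remove the factor $\log n$ from the deterministic ratio for assignment.

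\end{document}
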